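# Boundedness and Blow-Up of the Jacobi Method in Floating Point: How Much Diagonal Dominance Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, Jacobi iteration converges on every strictly diagonally dominant matrix. Floating-point analyses, including the verified solver of Tekriwal, Appel, Kellison, Bindel and Jeannin, require an extra margin of dominance to exclude overflow. We ask how much of that margin is necessary.

We study that solver's update formula in binary round-to-nearest arithmetic, with precision $p\ge8$, unit roundoff $u=2^{-p}$ and unbounded exponents. Strict dominance keeps the iterates bounded if every row has at most three off-diagonal nonzeros. With four it does not: we give a $5\times5$ symmetric positive definite integer system on which the iterates tend to infinity, even from the exact solution. For $s\ge4$ off-diagonal nonzeros per row, we determine the critical dominance ratio to within $11u$. For fixed $s$ it is $1-(s-3)u+o(u)$. In contrast, no margin is needed if dominance is tested with the solver's own rounded sums.

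**Keywords:** Floating-Point Arithmetic · Jacobi Method · Diagonal Dominance · Overflow

## 1 Introduction

Split a matrix as $A=D+N$, with $D$ its diagonal, and define the *dominance ratio*

$$\rho(A)=\|D^{-1}N\|=\max_i\ \sum_{j\ne i}|a_{ij}|\,/\,|a_{ii}|,$$

where $\|\cdot\|$ is the infinity norm. If $\rho(A)<1$, the Jacobi map $x\mapsto D^{-1}(b-Nx)$ is a contraction. Tekriwal et al. [15] proved in Coq that a C implementation converges without overflow under explicit preconditions. One of these is that a bound on $\rho(A)$ stays below 1 after it is inflated by the worst rounding errors of one step.

It is not clear that this margin reflects anything the program can do. A single step can be made to round badly. To reach overflow, however, one fixed matrix must keep producing upward errors while its iterates pass through the significands of binade after binade. Round-to-nearest is usually expected to make errors cancel, or to make the iteration stall. So can Jacobi iteration really blow up on a strictly diagonally dominant matrix, and if so, at what ratio?

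Let $s$ bound the number of off-diagonal nonzeros in a row. For the update formula of [15], in precision $p\ge8$ and with unbounded exponents, we prove that:

- if no *rounded* sum of off-diagonal magnitudes exceeds the magnitude of its diagonal entry, then the iterates obey a bound independent of the dimension and the number of steps, even when $A$ is singular;
- strict dominance implies this condition when $s\le3$;
- for $s=4$, both Jacobi and Gauss–Seidel blow up on an explicit symmetric, strictly dominant $5\times5$ matrix;
- for every $s\ge4$, all ratios below an explicit number $\theta_{s-3}$ give bounded iterates, while some matrix of order at most $s^3$ and ratio at most $\theta_{s-3}+11u$ gives unbounded ones;
- for fixed $s\ge4$, the margin needed is $(s-3)u+o(u)$ as $p\to\infty$.

We also transfer the bound and the $5\times5$ example to formats with finite exponent range.

**Contributions.** To our knowledge, these are the first proof that round-to-nearest Jacobi iteration can blow up under strict diagonal dominance and the first matching bounds on the margin that prevents it. The proofs are on paper and have not been machine-checked.

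## 2 Overview of the Iteration and the Proof Structure

All data are floating-point numbers, and every $a_{ii}$ is nonzero. Write $\mathrm{fl}$ for rounding. For row $i$, the solver starts with $t=0$ and performs the fused multiply-add $t\leftarrow\mathrm{fl}(t+a_{ij}x_j)$ for each $j\ne i$, in increasing order. With $S_i(x)$ denoting the result, the iteration is

$$x^{(m+1)}=T_b(x^{(m)}),\qquad T_b(x)_i=\mathrm{fl}\big(\mathrm{fl}(1/a_{ii})\cdot\mathrm{fl}(b_i-S_i(x))\big).\tag{1}$$

This is the update in [15, Listing 1.1]. We run it without a stopping test.

**Definition 1.** The matrix $A$ is *safe* if the iterates are bounded for every $b$ and $x^{(0)}$. It is *runaway* if $\|x^{(m)}\|\to\infty$ whenever $b>0$ and $x^{(0)}\ge0$, componentwise. The *critical ratio* $\rho_*(s)$ is the infimum of $\rho(A)$ over unsafe matrices, of any order, with at most $s$ off-diagonal nonzeros per row.

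The argument has four steps.

1. Show that rounded dominance makes large cubes invariant, provided their radius is a power of two (Sect. 4).
2. Determine how much exact dominance implies rounded dominance (Sect. 4).
3. Reduce blow-up to the absence of a positive vector $z$ with $T_0(z)\le z$, and apply this to the $5\times5$ example (Sect. 5).
4. Arrange rows in a ring, each tuned to the significand that it will receive, to obtain nearly critical matrices (Sects. 6 and 7).

Section 8 combines these steps.

## 3 The Floating-Point Model and Its Constants

Fix $p\ge8$ and $u=2^{-p}$. A *float* is a binary number with $p$ significant bits. Exponents are unbounded unless stated otherwise, and $\mathrm{fl}$ rounds to nearest with ties to even. We use the following standard facts.

- The function $\mathrm{fl}$ is nondecreasing and odd, and commutes with multiplication by powers of two.
- For $y\ne0$, we have $|\mathrm{fl}(y)-y|<u|y|$.
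- Floats have spacing $u$ in $[1/2,1]$ and $2u$ in $[1,2]$. The successor $t^+$ of a float $t>0$ satisfies $ut<t^+-t\le2ut$.

In particular, adding a term greater than $u$ to a float in $[1,2)$ raises it by at least $2u$ after rounding.

For $y>0$, let $\mathrm{up}(y)$ be the least float greater than $y$, and $\mathrm{down}(y)$ the greatest float not exceeding $y$. Then $\mathrm{up}(y)\le(1+2u)y$ and $\mathrm{down}(y)\ge y/(1+2u)$.

List the positive floats in increasing order as $(\Lambda_k)_{k\in\mathbb Z}$, with $\Lambda_0=1$. Put $P=2^{p-1}$, so that $\Lambda_{k+P}=2\Lambda_k$. For $k\ge0$ define

$$\theta_k=\tfrac12\,(1+1/\Lambda_k).$$

These numbers decrease from $\theta_0=1$ to the limit $1/2$. They satisfy

$$\theta_k=\frac{1+ku}{1+2ku}\quad(0\le k\le P),\qquad\qquad\theta_k\ge1-ku\quad(k\ge0).\tag{2}$$

For $k>P$, the inequality holds because $1-ku<1/2$.

**Lemma 1.** *For all integers $i,k$, we have $\Lambda_{i+k}\le\Lambda_i\Lambda_k$.*

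*Proof.* By scaling, assume $0\le i,k<P$, and put $\alpha=2iu$ and $\beta=2ku$. If $\alpha+\beta\le1$, then $\Lambda_{i+k}=1+\alpha+\beta$. Otherwise $\Lambda_{i+k}=2(\alpha+\beta)=(1+\alpha)(1+\beta)-(1-\alpha)(1-\beta)$. Both values are at most $(1+\alpha)(1+\beta)$. ∎

## 4 Boundedness Guarantee: Powers of Two as Barriers

Let $\sigma_i$ be the floating-point sum of the $|a_{ij}|$, $j\ne i$, taken in increasing order of $j$. We call $A$ *computed-dominant* if $\sigma_i\le|a_{ii}|$ for all $i$. This can be tested in one pass over the nonzeros.

**Theorem 1 (barrier).** *Let $A$ be computed-dominant. Let $M\ge\|x^{(0)}\|$ be a power of two such that*

$$|b_i|\le M\big(|a_{ii}|-\sigma_i+\tfrac u2|a_{ii}|\big)\quad\text{for all }i.\tag{3}$$

*Then $\|x^{(m)}\|\le M$ for all $m$. In particular, $A$ is safe, and*

$$\|x^{(m)}\|\le\max\big(2\|x^{(0)}\|,\ 4\|D^{-1}b\|/u\big).\tag{4}$$

*Now consider a format with gradual underflow and largest finite number $F_{\max}$. Suppose in addition that $1\le M\le F_{\max}$, that $M|a_{ii}|\le F_{\max}$ for all $i$, and that every $1/|a_{ii}|$ is in the normal range. Then $\|x^{(m)}\|\le M$ still holds, and no operation in (1) overflows.*

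*Proof.* Suppose $\|x\|\le M$, and put $d=|a_{ii}|$. Let $t$ and $\sigma$ be corresponding partial sums of $S_i(x)$ and $\sigma_i$. If $|t|\le M\sigma$, then

$$|\mathrm{fl}(t+a_{ij}x_j)|\le\mathrm{fl}\big(M(\sigma+|a_{ij}|)\big)=M\,\mathrm{fl}(\sigma+|a_{ij}|).\tag{5}$$

By induction, $|S_i(x)|\le M\sigma_i$. So (3) gives $|b_i-S_i(x)|\le Md(1+u/2)$. This is below the midpoint of the float $Md$ and its successor, and hence $|\mathrm{fl}(b_i-S_i(x))|\le Md$.

Next, $\mathrm{fl}(1/d)\,Md<M(1+u)$, which is the midpoint of $M$ and $M^+$. Therefore $|T_b(x)_i|\le M$.

For (4), take the least power of two that is at least $\max(\|x^{(0)}\|,2\|D^{-1}b\|/u)$. The case $b=x^{(0)}=0$ is trivial.

With gradual underflow, the sum $\sigma+|a_{ij}|$ is either exactly representable or in the normal range. Since $M\ge1$, the equality in (5) holds in both cases. The other steps are unchanged, and their bounds exclude overflow. ∎

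The theorem covers, for example, a weighted graph Laplacian without isolated vertices whose diagonal entries were assembled as the sums $\sigma_i$. The system need not be consistent.

**Theorem 2 (exact dominance implies computed dominance).** *Let $s\ge3$. If $A$ has at most $s$ off-diagonal nonzeros per row and $\rho(A)<\theta_{s-3}$, then $A$ is computed-dominant.*

*Proof.* Consider a row with diagonal magnitude $d$ and off-diagonal magnitudes $a_1,\dots,a_s$, padded with zeros if necessary. Put $t_1=a_1$, $t_j=\mathrm{fl}(t_{j-1}+a_j)$ and $\sigma=t_s$. We may assume $\sigma>0$. Let $\pi$ be the predecessor map on positive floats. The gap $g(t)=t-\pi(t)$ is nondecreasing in $t$.

The error $t_j-t_{j-1}-a_j$ is nonpositive if $t_j=t_{j-1}$, and is at most $g(t_j)/2$ otherwise. The steps of the second kind end at distinct floats not exceeding $\sigma$, and there are at most $s-1$ of them. The total error is therefore at most $(\sigma-\pi^{s-1}(\sigma))/2$. That is,

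$$2\sum_ja_j\ge\sigma+\pi^{s-1}(\sigma).\tag{6}$$

If $\sigma>d$, it follows that

$$2\sum_ja_j\ \ge\ d^++\pi^{s-2}(d)\ \ge\ d+\pi^{s-3}(d)\ \ge\ d+d/\Lambda_{s-3}.$$

The middle inequality is $g(d^+)\ge g(\pi^{s-3}(d))$, and the last is Lemma 1. Thus the row has ratio at least $\theta_{s-3}$, contrary to the hypothesis. ∎

*Remark 1.* Any matrix becomes safe if each $|a_{ii}|$ is replaced by $\max(|a_{ii}|,\sigma_i)$. When $\rho(A)\le1$, (6) and Lemma 1 show that this multiplies a diagonal entry by at most $1/\theta_{s-1}$.

## 5 Blow-Up with Five Unknowns

**Lemma 2 (runaway criterion).** *Let $A$ have positive diagonal and nonpositive off-diagonal entries. If no float vector $z>0$ satisfies $T_0(z)\le z$, then $A$ is runaway. The same conclusion holds for Gauss–Seidel, that is, when the updates (1) are performed in place.*

*Proof.* For this sign pattern, $T_b(x)$ is nondecreasing in both $x$ and $b$. Let $b>0$. Then $T_b(0)>0$, so the orbit of $0$ is nondecreasing.

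If that orbit were bounded, it would take only finitely many values and would reach a fixed point $z>0$. But then $T_0(z)\le T_b(z)=z$. Hence its norm tends to infinity, and it bounds from below the orbit of every $x^{(0)}\ge0$.

A Gauss–Seidel sweep is also monotone, maps $0$ to a positive vector, and has the same fixed points as $T_b$. So the same argument applies. ∎

Since $T_0(2z)=2T_0(z)$, the criterion need only be checked in one binade.

**Theorem 3 (five unknowns).** *For every $p\ge8$, the matrix*

$$A_p=\begin{pmatrix}
32(2^p-1)&-32(2^p-4)&-51&-27&-17\\
-32(2^p-4)&32(2^p-1)&-34&-27&-34\\
-51&-34&86&0&0\\
-27&-27&0&55&0\\
-17&-34&0&0&52
\end{pmatrix}$$

*is runaway for both Jacobi and Gauss–Seidel.*

All entries are floats, and every row sums to 1. Thus $A_p$ is the identity plus a graph Laplacian, and it is symmetric positive definite and strictly dominant. For the all-ones right-hand side $b=\mathbf 1$, the exact solution is $\mathbf 1$.

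*Proof.* Multiply $A_p$ by $u/32$, which does not change $T_0$. Suppose $z>0$ and $T_0(z)\le z$. Scale $z$ by a power of two so that $y=\min(z_1,z_2)\in[1,2)$.

Each of rows 3, 4 and 5 involves four roundings, so

$$z_3,z_4,z_5\ \ge\ \tfrac{51}{52}(1-u)^4y\ >\ 0.96\,y.$$

Rows 1 and 2 have diagonal entry $1-u$, whose rounded reciprocal is $1+2u$. Let $G_i(v)$ be the output of row $i\in\{1,2\}$ when the other of the first two unknowns has value $v$, with $z_3,z_4,z_5$ held fixed. These functions are nondecreasing, and

$$z_1\ge G_1(z_2),\qquad z_2\ge G_2(z_1).$$

To evaluate $G_i(v)$, one rounds $(1-4u)v$, adds three small terms with rounding, and multiplies by $1+2u$ with rounding. In order, the small terms exceed

$$(1.53,\ 0.81,\ 0.51)\,uy\quad\text{in row 1},\qquad(1.02,\ 0.81,\ 1.02)\,uy\quad\text{in row 2}.$$

*Two values near 1.* Recall that the spacing just below 1 is $u$.

- For row 1 and $v=1$, the four partial sums are at least $1-4u$, $1-2u$, $1-u$ and $1$.
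- For row 2 and $v=1+2u$, the first is $\mathrm{fl}(1-2u-8u^2)=1-2u$, and the others are at least $1-u$, $1$ and $1+2u$.

Hence

$$G_1(1)\ge1+2u,\qquad G_2(1+2u)\ge1+4u.\tag{7}$$

*All other values.* We claim that for floats $v$ with $1+4u\le v\le y+2u$,

$$G_1(v)\ge v,\qquad\text{and}\qquad G_2(v)\ge v+2u\ \text{ if }v<2.\tag{8}$$

The following table gives lower bounds for the partial sums.

| Range of $v$ | $\mathrm{fl}((1-4u)v)$ | Full sum, row 1 | Full sum, row 2 |
|---|---|---|---|
| $[1+4u,\,5/4)$ | $v-4u$ | $v-2u$ | $v$ |
| $[5/4,\,7/4)$ | $v-6u$ | $v-2u$ | $v$ |
| $[7/4,\,2]$ | $v-8u$ | $v-4u$ | $v-2u$ |

The second column follows from $4uv<5u$, $4uv<7u$ and $4uv\le8u$, respectively. At the endpoint $v=1+4u$ we use $\mathrm{fl}(1-16u^2)=1$ instead.

For the last two columns, count the small terms that exceed $u$. There is always at least one in row 1 and at least two in row 2. If $v\ge5/4$, then $y\ge5/4-2u>1.24$. In that case $0.81y>1$, which gives one more in each row.

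It remains to multiply these lower bounds $t$ by $1+2u$. In the first two ranges, $(1+2u)t\ge t+2u$. In the third range $t>3/2$, so $(1+2u)t>t+3u$, and this rounds to at least $t+4u$ whenever $t+4u\le2$. This proves (8).

*Contradiction.* If $y=1$, then (7) gives $z_1\ge1+2u$ and then $z_2\ge1+4u$. If $y>1$, then (7) or (8) gives $z_2\ge G_2(y)\ge y+2u$, and then (8) gives $z_1\ge G_1(y+2u)\ge y+2u$. In both cases $\min(z_1,z_2)>y$, which is absurd. Lemma 2 completes the proof. ∎

*Remark 2 (finite formats).* Take $b=\mathbf 1$ and $x^{(0)}\in\{0,\mathbf 1\}$. Every nonzero quantity computed in (1) has magnitude at least $u/32$, so nothing underflows in bfloat16, binary32 or binary64. The run agrees with the unbounded-exponent run until an overflow occurs, and therefore one does occur.

From $x^{(0)}=0$, every step increases some coordinate and decreases none. In bfloat16, overflow therefore takes fewer than $5\cdot2^{15}$ steps. In binary64 it takes far longer than any practical run, because large iterates grow by a factor of only $1+O(u)$ per step.

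## 6 Nearly Critical Matrices for Every Sparsity

A *row* is a tuple $(d;a_1,\dots,a_s)$ of positive floats, standing for the diagonal entry $d$ and the off-diagonal entries $-a_j$. Its *ratio* is $\sum_ja_j/d$. On inputs $v_1,\dots,v_s$, it computes $t_0=0$ and $t_j=\mathrm{fl}(t_{j-1}+a_jv_j)$, and outputs $\mathrm{fl}(\mathrm{fl}(1/d)\,t_s)$.

The row *lifts* a float $v\in[1,2)$ if its output on $(v,\dots,v)$ exceeds $v$. For this it suffices that

$$\mathrm{fl}(1/d)\,t_s>v+u.\tag{9}$$

**Lemma 3 (ring).** *Suppose every float in $[1,2)$ is lifted by some row with $s$ inputs and ratio at most $\rho$. Then there is a runaway matrix of order $sP$, with $s$ off-diagonal nonzeros per row and ratio at most $\rho$.*

*Proof.* Take $P$ layers of $s$ unknowns, indexed modulo $P$. For $0\le i<P$, every unknown in layer $i+1$ reads the unknowns of layer $i$ through a row that lifts $\Lambda_i$.

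Suppose $z>0$ and $T_0(z)\le z$. Scale $z$ so that its minimum on layer 0 lies in $[1,2)$. By monotonicity and induction, its minimum on layer $i$ is at least $\Lambda_i$. At $i=P$ we are back at layer 0 with a minimum of at least 2, a contradiction. Now apply Lemma 2. ∎

This ring is large when $p$ is large. The next proof replaces it, in that case, by a ring in which each layer crosses many floats.

**Theorem 4 (all sparsities).** *For all $s\ge4$ and $p\ge8$, there is a runaway matrix of order at most $s^3$, with $s$ off-diagonal nonzeros per row and ratio at most $\theta_{s-3}+11u$.*

*Proof.* Put $k=s-2$ and $w=2k(k-1)u$.

**Case $w\ge1$.** Here $P\le k(k-1)<s^2$, so the matrix of Lemma 3 is small enough. Given a float $v\in[1,2)$, choose

$$a_1=\mathrm{up}(1/v),\qquad a_{j+1}=\mathrm{up}\Big(\frac{\Lambda_j-\Lambda_{j-1}}{2v}\Big)\quad(1\le j<s),$$

$$r=\mathrm{up}\Big(\frac{v+u}{\Lambda_{s-1}}\Big),\qquad d=\mathrm{down}(1/r).$$

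Each term after the first exceeds half of the corresponding gap, so $t_{j+1}\ge\Lambda_j$ by induction. Since $\mathrm{fl}(1/d)\ge r$, condition (9) holds. Moreover,

$$\sum_ja_j\le(1+2u)\frac{\theta_{s-1}\Lambda_{s-1}}v,\qquad\frac1d\le(1+2u)^2(1+u)\frac v{\Lambda_{s-1}}.$$

The ratio is thus at most $(1+8u)\theta_{s-1}\le\theta_{s-3}+8u$.

**Case $w<1$.** For a real level $\ell>0$, put $\lambda=\ell k/(k+1)$. Define a row $R_\ell$ by

$$a_1=\mathrm{up}\Big(\frac{1-w}\lambda\Big),\quad a_2=\mathrm{up}\Big(\frac w\ell\Big),\quad a_3=\dots=a_s=\mathrm{up}\Big(\frac u\ell\Big),\quad d=\mathrm{down}\Big(\frac{1-4u}\lambda\Big).$$

Its ratio is at most

$$\frac{(1+2u)^2}{1-4u}\Big(1-w+\frac{k(w+ku)}{k+1}\Big)\le(1+9u)\Big(1-\frac{k(k-2)}{k+1}\,u\Big).$$

Since $k(k-2)/(k+1)\ge\max(0,k-3)$, this is at most $1-(s-5)u+9u$. By (2), that is at most $\theta_{s-3}+11u$.

Take $k^2$ layers, indexed cyclically, and put $\ell_i=(k^2/(k^2-1))^i$. Each layer has two *inner* and $s-1$ *outer* unknowns. Number all inner unknowns before all outer ones.

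For $0\le i<k^2$, every unknown in layer $i+1$ uses the row $R_{\ell_i}$. Its first input is an inner unknown of its own layer, other than itself. Its remaining inputs are the outer unknowns of layer $i$. The numbering gives the required summation order, and the matrix has order $(s+1)(s-2)^2\le s^3$.

Suppose $z>0$ and $T_0(z)\le z$. We show that $z\ge\ell_i$ on layer $i$ implies $z\ge\ell_{i+1}$ on layer $i+1$. Take $\ell=\ell_i$, write the minimum of $z$ on layer $i+1$ as $\zeta\lambda$, and consider a row where it is attained. With $h=(1-w)\zeta+w$, we have

$$t_2\ge(1-u)^2h,\qquad\zeta\ge\frac{(1-u)^2}{1-4u}\,t_s\ge\frac{t_s}{(1-u)^2}.\tag{10}$$

As $t_s\ge t_2$, this gives $\zeta\ge h$, and so $\zeta\ge1$. Since $1-w$ is a float, it follows that $t_1\ge1-w$ and $t_2\ge1$. There are now two possibilities.

- If $t_s\ge2$, then $\zeta\ge2\ge k/(k-1)$.
- If $t_s<2$, each of the last $k$ terms raises the partial sum by at least $2u$. Then (10) gives $\zeta\ge h+2ku$, that is, $\zeta\ge1+2ku/w=k/(k-1)$.

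In both cases $\zeta\lambda\ge\ell_{i+1}$.

Finally, scale $z$ so that its minimum on layer 0 lies in $[1,2)$. Going once around the ring shows that this minimum is at least $\ell_{k^2}\ge(1+k^{-2})^{k^2}\ge2$. This is a contradiction, and Lemma 2 applies. ∎

## 7 The Sharp Constant for Fixed Sparsity

To remove the loss of $11u$, we choose the diagonal entry so that the reciprocal and the first product both round favorably. We use van der Corput's second derivative estimate [3, Theorem 2.2]. It states that if a real $C^2$ function $g$ satisfies $0<\lambda\le|g''|\le8\lambda$ on an interval of length $L\ge1$, then the sum over the integers $J$ in that interval obeys

$$\sum_Je^{2\pi\mathrm i\,g(J)}=O\big(L\lambda^{1/2}+\lambda^{-1/2}\big),\tag{11}$$

with an absolute constant.

**Theorem 5 (fixed sparsity).** *Fix $s\ge4$ and $\varepsilon>0$. For all sufficiently large $p$, there is a runaway matrix with $s$ off-diagonal nonzeros per row and ratio at most $1-(s-3-\varepsilon)u$.*

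*Proof.* Put $k=s-1$ and fix $0<\eta<\min(1,\varepsilon)/(2k)$. All $o(1)$ terms refer to $p\to\infty$ and are uniform in $v$. By Lemma 3, it suffices to lift each float $v\in[1,2)$ by a row of ratio at most

$$1-(k-2-k\eta-o(1))\,u.\tag{12}$$

We always take $a_2=\dots=a_s=\mathrm{up}(u/v)$. We will have $1\le t_1\le1+\eta$, so that $t_s\ge t_1+2ku$ for large $p$.

**Case $v\le1+\eta$.** Take $a_1=1$ and $d=1+2(k-1)u$. The ratio is at most $(1+ku(1+2u))/d$, which satisfies (12). The float $1-2(k-1)u$ is at most $1/d$, and hence at most $\mathrm{fl}(1/d)$. Therefore

$$\mathrm{fl}(1/d)\,t_s\ge(1-2(k-1)u)(v+2ku)\ge v+(2-2(k-1)\eta-o(1))\,u>v+u.$$

**Case $v>1+\eta$.** Let $j=\lceil(2k-2)/v\rceil$ if $v\le2-\eta$, and let $j=k-1$ otherwise. In both cases $jv\ge2k-2-k\eta$. Put

$$d=Ju,\qquad a_1=(J-j)u,$$

where $J$ will be chosen among the $L=\lfloor u^{-3/4}\rfloor$ consecutive integers starting at $\lceil1/(vu)\rceil+j$.

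For large $p$, all these choices give floats with $1/2<a_1<d<1$. They also give $1\le a_1v=1+o(1)$ and $1/d=v+o(1)$. The ratio is then $1-(jv-k+o(1))u$, which satisfies (12).

Write $t_1=a_1v+\xi u$, where $|\xi|\le1$. We claim that $J$ can be chosen so that

$$\mathrm{fl}(1/d)\ge1/d\qquad\text{and}\qquad\xi+2k-jv\ge1-\eta/4.\tag{13}$$

Given (13), we have $t_s\ge dv+(1-\eta/4)u$. Since $(1-\eta/4)(1+\eta)>1$, it follows for large $p$ that

$$\mathrm{fl}(1/d)\,t_s\ge t_s/d\ge v+(1-\eta/4)\,u/d>v+u.$$

So only the claim remains.

*The second condition in (13) holds for a positive proportion of the $J$.* Let $\alpha_J$ be the fractional part of $a_1v/(2u)=(J-j)v/2$. We construct a function $\varphi:\mathbb R/\mathbb Z\to[0,1]$ with three properties: its Lipschitz constant is at most $16/\eta$, the average of $\varphi(\alpha_J)$ is at least $\eta/4$, and the condition holds whenever $\varphi(\alpha_J)>0$.

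If $v>2-\eta$, then $\xi+2k-jv\ge-1+2=1$ for every $J$, and we take $\varphi=1$.

Otherwise put $\delta=1-v/2\in[\eta/2,\,(1-\eta)/2)$, and define

$$I=\big[\tfrac12+\tfrac\eta{16},\ \tfrac12+\delta+\tfrac\eta{16}\big],\qquad\varphi(\alpha)=\max\big(0,\ 1-\tfrac{16}\eta\,\mathrm{dist}(\alpha,I)\big).$$

The sequence $\alpha_J$ moves around the circle in steps of $-\delta$. It therefore meets $I$ at least once in every $\lceil1/\delta\rceil\le3/\eta$ consecutive indices. This gives the required average for large $p$.

If $\varphi(\alpha_J)>0$, then $1/2<\alpha_J<1/2+\delta+\eta/8<1$. The product $a_1v$ then rounds upward, and $\xi=2(1-\alpha_J)>v-1-\eta/4$. Adding $2k-jv>2-v$ gives the condition.

*Both conditions hold for some $J$.* Let $f(J)=1/(2Ju^2)=(1/d)/(2u)$. Since $1/d\in(1,2)$, the first condition holds whenever the fractional part of $f(J)$ exceeds $1/2$. Fix a nonnegative Lipschitz function $\psi$ on $\mathbb R/\mathbb Z$ that is positive exactly on $(1/2,1)$, and let $\bar\psi>0$ be its mean.

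We have $f''(J)=u/d^3\in[u,8u]$, and $\alpha_J$ is an affine function of $J$ modulo 1. For fixed integers $q\ne0$ and $q'$, estimate (11) therefore gives, uniformly in $v$,

$$\frac1L\sum_Je^{2\pi\mathrm i\,(qf(J)+q'\alpha_J)}=O(u^{1/4}).$$

Approximate $\varphi$ and $\psi-\bar\psi$ uniformly by their Fejér means. The degree needed depends only on $\eta$ and the desired accuracy, the coefficients are bounded, and the second polynomial has no constant term. It follows that

$$\frac1L\sum_J\varphi(\alpha_J)\,\psi(f(J))=\frac{\bar\psi}L\sum_J\varphi(\alpha_J)+o(1)\ge\frac{\bar\psi\,\eta}4-o(1)>0.$$

Some summand is positive, and its index $J$ satisfies (13). ∎

## 8 The Main Theorem

**Theorem 6 (critical ratio).** *For iteration (1), with precision $p\ge8$ and unbounded exponents:*

1. *Every strictly diagonally dominant matrix with at most $s$ off-diagonal nonzeros per row is safe if and only if $s\le3$. The least order of an unsafe strictly dominant matrix is five. Both statements remain true within the symmetric positive definite matrices.*
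2. *For every $s\ge4$, we have $\theta_{s-3}\le\rho_*(s)\le\theta_{s-3}+11u$.*
3. *For fixed $s\ge4$, we have $\rho_*(s)=1-(s-3)u+o(u)$ as $p\to\infty$.*

*Proof.* Theorems 1 and 2 show that $\rho(A)<\theta_{s-3}$ implies safety for $s\ge3$. Since $\theta_0=1$, this covers all strictly dominant matrices with $s\le3$, including those of order at most four. Theorem 3 completes part 1, and Theorem 4 completes part 2. Part 3 follows from the lower bound in part 2, inequality (2) and Theorem 5. ∎

For example, take $p=8$ and $s=131$, so that $\theta_{s-3}=3/4$. Every matrix with ratio below $0.75$ is safe, and some matrix with ratio below $0.80$ is runaway. A ratio of at most $1/2$ is safe for all $s$ and $p$, and no larger constant has this property.

*Remark 3 (division).* Parts 2 and 3 also hold if (1) divides by $a_{ii}$ instead of multiplying by the rounded reciprocal. In Theorem 1, the exact quotient has magnitude at most $M$. Lemma 2 is unchanged. In Sects. 6 and 7, every lower bound that we used for $\mathrm{fl}(1/d)$ is also a lower bound for $1/d$.

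## 9 Related Work

**Error analysis of stationary iterations.** Higham and Knight [6] give the standard analysis; see also [5, Ch. 17]. Tekriwal et al. [15] add underflow, overflow and a machine-checked connection to a program. Lindquist et al. [11] and Yamazaki and Szyld [16] treat mixed precision. These works give upper bounds on the error.

For (1), the usual relative error model proves boundedness when $\rho(A)(1+u)^{s+3}<1$, which is a margin of about $(s+3)u$. Theorem 6 shows that the linear growth in $s$ is real and that the correct margin is $(s-3)u$ to first order. For singular systems, the forward error bound of [7] contains a term that can grow linearly with the number of steps. Theorem 1 bounds the size of the iterates uniformly in time for computed-dominant matrices, although it says nothing about their accuracy.

**Divergence caused by rounding.** Hammarling and Wilkinson [4] showed that rounding can ruin a theoretically convergent SOR iteration. Higham and Knight [8] give conditions for computed matrix powers to tend to zero, with examples showing that the conditions can be sharp. The central mechanism in those works is nonnormality, which lets powers of the iteration matrix amplify errors. In Theorem 3 the matrix is symmetric and the exact Jacobi map is a contraction in the infinity norm.

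**Sharp summation bounds.** Mascarenhas [12] and Lange and Rump [9] proved the sharp error constant $ku/(1+ku)$ for $k$ additions, for a restricted range of $k$. Inequality (6) is a one-sided relative of their bound, valid for any number of nonnegative terms. Our rows borrow the known extremal pattern $1+u+\dots+u$ [12, Example 1]. That pattern concerns a single sum. The additional work here is to make a fixed matrix sustain the error forever.

**Rounded dynamics.** Lefaucheux et al. [10] use unbounded exponents and invariance under scaling by the radix to prove eventual periodicity of significands in nonnegative linear systems. Croci and Giles [1] study stagnation under round-to-nearest, the effect that absorbs $b$ in Theorem 1. The inequality $\mathrm{fl}(d\cdot\mathrm{fl}(1/d))\le1$, which underlies the last step of that proof, is classical; see [2]. For the other floating-point facts see [13], and for the exact-arithmetic theory see [14].

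## 10 Conclusion and Future Work

Strict diagonal dominance alone keeps the iterates of (1) bounded exactly when rows are limited to three off-diagonal nonzeros. Beyond that, a margin is necessary, and Theorem 6 gives its size. A solver can instead guarantee boundedness by comparing each diagonal entry with the rounded sum of the other magnitudes in its row.

The matrices in Sects. 6 and 7 are not symmetric, and we have not determined the critical ratio for **symmetric matrices**. The matrices attaining the constant $s-3$ have order $s2^{p-1}$, and we do not know whether an **order independent of the precision** can attain it. Finally, Theorem 1 needs only elementary properties of rounding, which makes it a natural candidate for **formalization** alongside the development in [15].
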